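\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\cS{\mathcal{S}}
\def\cF{\mathcal{F}}
\def\tr{\operatorname{tr}}
\def\Var{\operatorname{Var}}
\def\PI{\operatorname{PI}}
\def\Rem{\operatorname{Rem}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\err{\mathsf{err}}
\def\gap{\mathsf{gap}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\begin{document}

\title{Minimax-Optimal LLM-Powered Prediction Inference\\ with Many Surrogates and Text Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large language models (LLMs) can extract many more inflation surrogates and embedding features from online text than the theory of surrogate-assisted forecasting allows. The main theorem of Fan, Lv, Sun and Wang (2025) expands the forecast error for a fixed number of regressors and a fixed horizon, and it takes the rate of the estimators as a hypothesis. We construct a forecast with a finite-sample expansion for every number $k$ of exogenous regressors below the sample size $T$, every design, every coefficient vector and every horizon. No model for the surrogates is needed, and the errors need only four moments. For a stable autoregression of order $q$, the remainder has order $T^{-1/2}(1-k/T)^{-(4q-1/2)}$, times an explicit scale factor. We prove a matching lower bound for every pair $(T,k)$, and show that the leading term is exactly minimax. Thus the root-$T$ rate survives at any fixed ratio $k/T<1$, where least squares can be inconsistent, and the remainder can be made to vanish on all designs if and only if $T-k\gg T^{(8q-2)/(8q-1)}$. For Gaussian errors we also give two prediction intervals with finite-sample coverage bounds.
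\end{abstract}

\textit{Running title}: Forecasting with many surrogates

\section{Introduction}

The consumer price index (CPI) is published once a month, so a forecaster sees few values of the target. Online text arrives continuously, and an LLM can convert it into daily inflation scores and hundreds of embedding features. The number of candidate predictors is then easily comparable to the number of observations.

Fan et al.\ (2025) bring these two sources together in their LLM-CPI method. It links an autoregression for the CPI $y_t$ to a vector autoregression for LLM-generated surrogates through correlated Gaussian errors. Their Theorem 1 states that, for each fixed horizon $h$,\footnote{We write the error as $y-\hat y$, which is the sign obtained in their proof.}
\begin{equation}\label{eq:source}
y_{T+h}-\hat y_{T+h}=\sum_{r=0}^{h-1}\psi_r e_{T+h-r}+O_p(\zeta_T^{-1}).
\end{equation}
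Here the $\psi_r$ are impulse responses and $e_t$ is the part of the CPI shock that the surrogates do not explain. The dimensions are fixed, both series are stationary, and all least squares estimators are \emph{assumed} to converge at rate $\zeta_T$. In their application with $60$ months, the daily index is compressed to three numbers per month and two embedding features are kept. Without such compression the hypothesis can fail. In Section \ref{sec:ls}, with half as many regressors as observations, least squares is inconsistent and a nominal $95\%$ interval has limiting coverage below $72\%$.

How many surrogates and embeddings can a forecast use, and what is the best possible $\zeta_T$? We answer both questions. With $k<T$ exogenous regressors and $q$ lags of the target, the optimal rate over all designs is
\begin{equation}\label{eq:zeta}
\zeta=\zeta_{T,k}=\sqrt{T}\,\Big(1-\frac kT\Big)^{4q-1/2}.
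\end{equation}
It is attained by a procedure without tuning parameters, which we call the spectrally corrected tournament (SCT).

\subsection{Related works}

One line of related work concerns forecasting with surrogates and estimated autoregressions. The joint model of Fan et al.\ (2025) adapts the synthetic surrogates of McCaw et al.\ (2024) to time series. Least squares estimators and forecasts in fixed dimension are analyzed by Fuller and Hasza (1981), Lai and Wei (1982) and Ing et al.\ (2009). In the proportional regime, Lahiry and Tieplova (2026) compute the limiting estimation risk of ridge regression for random designs with dependent rows. We place no distribution on the design and no bound on its coefficients.

A second line concerns the bias that many regressors cause in dynamic models, starting with Nickell (1981). The closest work is Mikusheva and S\o lvsten (2024). They show that least squares can be inconsistent when $k$ is proportional to $T$, and they give a consistent, asymptotically normal correction. For an unrestricted design and one-period feedback, their sufficient condition is $k<T/5$. They also treat finitely many feedback periods and indicate an extension to lagged outcomes. Their model allows feedback in an unknown direction, which ours does not. Another remedy is to recenter the profile score (McCullagh and Tibshirani, 1990); see Lancaster (2002) and Dhaene and Jochmans (2016) for panels, and Martellosio and Hillier (2020) for spatial models. The recentered equation can have several roots, and Dhaene and Jochmans select one by second-order conditions in the panel design. Our criterion agrees locally with this adjustment. We know of no earlier result that gives global consistency for all designs at every ratio $k/T<1$, or the minimax rate as $k/T\to1$.

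A third line concerns prediction intervals. Steinberger and Leeb (2023) allow proportionally many regressors with independent observations. Recent time-series guarantees include Jiang et al.\ (2026), Zhai et al.\ (2026) and He and Yang (2026). They do not need a linear model, but they impose stationarity or dependence conditions on the process that includes the covariates. Our intervals use the linear Gaussian model of Fan et al.\ (2025) and hold conditionally on an arbitrary covariate path.

\subsection{Our innovations}

Our first contribution is Theorem \ref{thm:main}. It replaces the consistency hypothesis behind \eqref{eq:source} by the proved rate \eqref{eq:zeta}, with constants that do not depend on the dimension, the design, the regression coefficients or the horizon. It also removes normality, the surrogate model and stationarity of the regressors. The method rests on a one-sided bound: the unknown signal can inflate the residual sum of squares of a wrong autoregression, but can hardly reduce it. This bound decides between any two candidates. We combine these comparisons by a min--max rule, an idea that goes back to Le Cam (1973) and Birg\'e (1983), in the form used by Baraud et al.\ (2017).

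Our second contribution is Theorem \ref{thm:lower}, which shows that neither the leading term nor the rate can be improved. In particular the exponent $4q-1/2$ is exact, with no logarithmic gap. Our third contribution is a pair of prediction intervals, one of which is valid uniformly over all designs and horizons as soon as $\zeta\to\infty$.

Section \ref{sec:model} sets up the model and shows how least squares fails. Section \ref{sec:method} contains the method and the theorems. Section \ref{sec:examples} bounds the scale factor in two families of designs, and Section \ref{sec:disc} describes the limits of the results. Proofs are in the Supplementary Material.

\section{High-dimensional surrogates and text embeddings}\label{sec:model}

\subsection{From the joint model to a single design}

In the LLM-CPI model, the target depends on its $q\ge1$ lags, macroeconomic indicators $z_t$ and text embeddings $x_t$, with error $\epsilon_t$. The surrogate vector $y_t^S$ depends on its own $q_2$ lags and on $x_t$, with error $\epsilon_t^S$. The pairs $(\epsilon_t,\epsilon_t^S)$ are independent and identically distributed Gaussian vectors. Let $e_t=\epsilon_t-\gamma^\top\epsilon_t^S$ be the residual from regressing $\epsilon_t$ on $\epsilon_t^S$. Fan et al.\ (2025) derive
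\[
y_t=\sum_{l=1}^q\alpha_ly_{t-l}+z_t^\top\theta+x_t^\top\delta+\gamma^\top\Big(y_t^S-\sum_{l=1}^{q_2}A_l^Sy_{t-l}^S\Big)+e_t .
\]
Stack $z_t,x_t,y_t^S,\dots,y_{t-q_2}^S$ into $w_t\in\R^k$ and put $Y_t=(y_t,\dots,y_{t-q+1})^\top$. The equation becomes
\begin{equation}\label{eq:model}
y_t=\alpha^\top Y_{t-1}+w_t^\top\beta+e_t,\qquad t\ge1.
\end{equation}
From now on we work with \eqref{eq:model} for arbitrary $w_t$ and $\beta\in\R^k$. We observe $Y_0$ and $y_1,\dots,y_T$. As in LLM-CPI, we also observe $w_1,\dots,w_{T+h}$.

For $a\in\R^q$ let $p_a(z)=1-\sum_{l=1}^qa_lz^l$ and $1/p_a(z)=\sum_{r\ge0}\psi_r(a)z^r$. Then $\psi_r=\psi_r(\alpha)$ is the $(1,1)$ entry of the $r$th power of the companion matrix. Let $\cS$ be the set of $a$ for which $p_a$ has no zero in $|z|\le1$. For $\rho\in(0,1)$, let $\cS_\rho$ be the set for which it has no zero in $|z|<1/\rho$.

\begin{condition}\label{con:1}
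We have $\alpha\in\cS_\rho$, and $W=(w_1,\dots,w_T)^\top$ has rank $k<T$.
\end{condition}

\begin{condition}\label{con:2}
Let $\cF_0$ be generated by $Y_0$ and all the $w_t$, and let $\cF_t$ be generated by $\cF_0$ and $e_1,\dots,e_t$. For some $\sigma>0$ and all $t\ge1$,
\[
\E(e_t\mid\cF_{t-1})=0,\qquad \E(e_t^2\mid\cF_{t-1})=\sigma^2,\qquad \E(e_t^4\mid\cF_0)\le\kappa\sigma^4 .
\]
\end{condition}

We say that the errors are \emph{Gaussian} if they are independent $N(0,\sigma^2)$ given $\cF_0$. In the LLM-CPI model the sequence $(e_t)$ is independent of the sequence $(\epsilon_t^S)$. So that model has Gaussian errors in our sense when $z_t$ and $x_t$ are independent of the errors, which is how we read ``exogenous.''

Unless stated otherwise, $\Pr$ and $\E$ are conditional on $\cF_0$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $q$, $\rho$, $\kappa$ and, for intervals, the nominal level. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. Write $y=(y_1,\dots,y_T)^\top$, $e=(e_1,\dots,e_T)^\top$, $Z=(Y_0,\dots,Y_{T-1})^\top$, and
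\[
M=I-W(W^\top W)^{-1}W^\top,\qquad m=T-k,\qquad \eta=m/T.
\]
In this notation $\zeta=\sqrt m\,\eta^{4q-1}$.

\subsection{Failure of least squares}\label{sec:ls}

The following is an instance of the bias studied by Nickell (1981) and Mikusheva and S\o lvsten (2024). Let $q=1$, $T=4n$, and let $y_t=e_t$ be independent $N(0,1)$, so that $\alpha=0$. Use no surrogates, so that the LLM-CPI estimator is ordinary least squares. Take the $k=T/2$ features $\cos(2\pi jt/T+\vartheta_j)$ and $\sin(2\pi jt/T+\vartheta_j)$, $1\le j\le n$. With independent uniform phases $\vartheta_j$ they are stationary.

The forms $y^\top My$, $Z^\top MZ$ and $Z^\top My$ have variances $O(T)$. Their means are $m$, $m$ and
\[
\sum_{t=2}^TM_{t,t-1}=-\frac{2(T-1)}{T}\sum_{j=1}^n\cos\frac{2\pi j}{T}=-\frac2\pi\,m+o(m).
\]
Hence the estimate of $\alpha=0$ tends to $-2/\pi$, and the mean squared residual tends to $(1-4/\pi^2)/2$. The one-step $95\%$ Box--Jenkins interval therefore has limiting half-length below $1.07$. Since $e_{T+1}$ is independent of the interval, its limiting coverage is below $0.72$.

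\section{Prediction inference with many surrogates}\label{sec:method}

\subsection{A spectrally corrected tournament}

Let $R(a)=\|M(y-Za)\|^2$ be the residual sum of squares at a candidate $a$. We summarize the design by a symmetric probability measure on the unit circle $z=e^{i\omega}$,
\[
\nu(d\omega)=\frac1m\sum_{s,t=1}^TM_{st}e^{i(s-t)\omega}\,\frac{d\omega}{2\pi}.
\]
Because $M$ is a projection, the density of $\nu$ with respect to $d\omega/2\pi$ lies in $[0,1/\eta]$. For $a,a'\in\cS$ define
\[
J(a,a')=\int\Big|\frac{p_a}{p_{a'}}\Big|^2d\nu,\qquad
\Lambda(a,a')=\frac{R(a)}{R(a')}\Big\{\frac{J(a',a)}{J(a,a')}\Big\}^{1/2}.
\]
Note that $\Lambda(a,a')\Lambda(a',a)=1$. The proof will show that $R(a)/R(\alpha)$ is at least $J(a,\alpha)$ up to noise, whatever $\beta$ is. So $\Lambda(a,\alpha)$ is at least $\{J(a,\alpha)J(\alpha,a)\}^{1/2}$ up to noise, and this exceeds one for $a\ne\alpha$ by the Cauchy--Schwarz inequality.

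The SCT estimator is any measurable $\hat\alpha\in\cS$ with
\begin{equation}\label{eq:sct}
\sup_{a'\in\cS}\Lambda(\hat\alpha,a')\le\Big(1+\frac1T\Big)\inf_{a\in\cS}\sup_{a'\in\cS}\Lambda(a,a').
\end{equation}
If $R$ has a zero in $\cS$, we set $\hat\alpha=0$. The optimization involves $2q$ variables for any $k$, and it uses neither $\rho$ nor $\sigma$.

Let $b_j=W(W^\top W)^{-1}w_{T+j}$ be the least squares weights for month $T+j$. For a candidate $a$, start from $\hat y_t(a)=y_t$ for $t\le T$ and iterate
\begin{equation}\label{eq:forecast}
\hat y_{T+j}(a)=\sum_{l=1}^qa_l\,\hat y_{T+j-l}(a)+b_j^\top(y-Za),\qquad j\ge1.
\end{equation}
The SCT forecast is $\hat y_{T+h}=\hat y_{T+h}(\hat\alpha)$.

\subsection{Theoretical justifications of SCT}

An error in $\hat\alpha$ enters the forecast through $g_j=Y_{T+j-1}-Z^\top b_j$, the out-of-sample residual from regressing the lags on $w_t$. With $\bar\rho=(1+\rho)/2$, define the scale factor
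\[
L_h=\sum_{j=1}^h\bar\rho^{\,h-j}\big\{\sigma(1+\|b_j\|)+\|\E g_j\|\big\}.
\]
It plays the role of the requirement $y_t=O_p(1)$ in Fan et al.\ (2025). Proposition \ref{prop:scale} shows that $L_h=O_p(\sigma)$ for stationary Gaussian designs of proportional dimension.

\begin{theorem}\label{thm:main}
Under Conditions \ref{con:1} and \ref{con:2}, the following hold for all $0\le k<T$, all designs and all $\beta\in\R^k$, with $\zeta$ as in \eqref{eq:zeta}.
\begin{itemize}
\item[(a)] $\E\|\hat\alpha-\alpha\|^2\le C\min(1,\zeta^{-2})$.
\item[(b)] For every $h\ge1$,
\begin{equation}\label{eq:main}
y_{T+h}-\hat y_{T+h}=\sum_{r=0}^{h-1}\psi_r\big(e_{T+h-r}-b_{h-r}^\top e\big)+\Rem_h,
\end{equation}
where $\Pr(|\Rem_h|>xL_h/\zeta)\le C/x+C/\zeta^2$ for all $x>0$.
\end{itemize}
\end{theorem}

\begin{remark}
Suppose that $k$ and $h$ are fixed, that $y_t$ and $w_t$ have bounded unconditional second moments, and that $\|(W^\top W)^{-1}\|=O_p(1/T)$. Then $\|b_j\|=O_p(T^{-1/2})$ and $\|\E g_j\|\le\|\E Y_{T+j-1}\|+\|\E Z\|\|b_j\|=O_p(1)$. So \eqref{eq:main} reduces to \eqref{eq:source} with $\zeta_T=\sqrt T$.
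\end{remark}

When $k$ is large, the terms $b_j^\top e$ no longer vanish. The leading sum in \eqref{eq:main} has mean zero and variance $\sigma^2s_h^2$, where $s_h=s_h(\alpha)$ and
\[
s_h(a)^2=\sum_{r=0}^{h-1}\psi_r(a)^2+\Big\|\sum_{r=0}^{h-1}\psi_r(a)b_{h-r}\Big\|^2 .
\]
For Gaussian errors it is exactly $N(0,\sigma^2s_h^2)$. The next theorem shows that both parts of \eqref{eq:main} are optimal.

\begin{theorem}\label{thm:lower}
Let the errors be Gaussian.
\begin{itemize}
\item[(a)] Fix any design of rank $k$, any $h$ and any $(\alpha,\sigma)$. Every forecast $\tilde y$, even one that uses $(\alpha,\sigma)$, satisfies
\[
\sup_{\beta\in\R^k}\Pr\big(|y_{T+h}-\tilde y|>x\sigma s_h\big)\ge\Pr\big(|N(0,1)|>x\big)\qquad\text{for all }x>0.
\]
\item[(b)] There are constants $c,C$ with the following property. For every $0\le k<T$ there is a design of rank $k$, with $Y_0=0$ and $w_{T+1}=0$, on which every estimator $\tilde\alpha$ and every forecast $\tilde y$ satisfy
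\begin{align*}
\sup_\Theta\Pr\big\{\|\tilde\alpha-\alpha\|\ge c\min(1,\zeta^{-1})\big\}&\ge1/4,\\
\sup_\Theta\Pr\big\{|y_{T+1}-\tilde y-e_{T+1}|\ge c\min(1,\zeta^{-1})\big\}&\ge1/4.
\end{align*}
Here $\Theta$ is the set of $(\alpha,\beta,\sigma)\in\cS_\rho\times\R^k\times[1/2,2]$ with $L_1\le C$ and $\|\E y\|^2\le CT$.
\end{itemize}
\end{theorem}

In part (b) we have $b_1=0$, so the leading terms of \eqref{eq:source} and \eqref{eq:main} coincide. Hence no method achieves \eqref{eq:source} on all designs at a rate faster than $\zeta$. For bounded $L_h$, the two theorems together say:
\begin{itemize}
\item a root-$T$ remainder is attainable on all designs if and only if $\limsup k/T<1$;
\item a vanishing remainder is attainable on all designs if and only if $(T-k)/T^{(8q-2)/(8q-1)}\to\infty$.
\end{itemize}
For one lag, the threshold is $T^{6/7}$ residual degrees of freedom.

The expansion also updates the efficiency calculation for LLM-CPI. In that model, Theorem \ref{thm:main} applies as well to the target equation without surrogates, which has error $\epsilon_t$ and a factor $s_{h,0}$ computed from the smaller design. The ratio of the two leading variances is
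\[
\frac{\Var(\epsilon_t)}{\Var(e_t)}\cdot\frac{s_{h,0}^2}{s_h^2}.
\]
The first factor is the gain found by Fan et al.\ (2025). The second is the cost of fitting the surrogate coefficients without a surrogate model. It depends only on the design and $\alpha$.

\subsection{CPI prediction inference via SCT}

Fix a level $1-\tau\in(0,1)$. Let $t_m$ be the $1-\tau/2$ quantile of Student's law with $m$ degrees of freedom, and put
\[
\hat\sigma(a)^2=R(a)/m,\qquad \PI(a)=\big[\hat y_{T+h}(a)\pm t_m\hat\sigma(a)s_h(a)\big].
\]
For Gaussian errors, the infeasible interval $\PI(\alpha)$ has coverage exactly $1-\tau$. We give two feasible versions.

\subsubsection{Corrected Box--Jenkins prediction interval}

The first is $\PI(\hat\alpha)$. It corrects the Box--Jenkins interval for the bias of least squares, the lost degrees of freedom and the weights $b_j$.

\begin{theorem}\label{thm:bj}
Let Condition \ref{con:1} hold, let the errors be Gaussian, and put $u=L_h/(\sigma\zeta)$. For every $h\ge1$,
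\[
\big|\Pr\{y_{T+h}\in\PI(\hat\alpha)\}-(1-\tau)\big|\le Cu\log^2(3+1/u).
\]
\end{theorem}

If $L_h=O(\sigma)$ and $\limsup k/T<1$, the coverage error is $O(T^{-1/2}\log^2T)$.

\subsubsection{Union prediction interval}

The second interval needs no control of $L_h$ for its validity. It takes a union over plausible values of the nuisance parameter, as in Dufour (1990) and Berger and Boos (1994). For $\zeta\ge1$ let $\varrho=\zeta^{-1}\log^2\zeta$. Let $\PI^U$ be the smallest interval containing
\[
\big[\hat y_{T+h}(a)\pm(1+\varrho)\,t_m\hat\sigma(\hat\alpha)s_h(a)\big]\qquad\text{for all }a\in\cS\text{ with }\|a-\hat\alpha\|\le\varrho .
\]

\begin{theorem}\label{thm:union}
Let Condition \ref{con:1} hold, let the errors be Gaussian, and let $\zeta\ge1$. For every design, every $\beta$ and every $h\ge1$,
\[
\Pr(y_{T+h}\in\PI^U)\ge1-\tau-C\exp(-c\log^2\zeta).
\]
Moreover, the lengths satisfy $\Pr\{|\PI^U|>|\PI(\alpha)|+x\varrho L_h\}\le C/x+C/\zeta^2$ for all $x>0$.
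\end{theorem}

The coverage deficit is thus smaller than any power of $1/\zeta$, uniformly over designs and horizons.

\section{Analytical examples}\label{sec:examples}

We now bound the scale factor when $k$ is proportional to $T$. Part (a) below covers Gaussian vector autoregressions for the surrogates and embeddings, with no sparsity or other structure on their coefficient matrices beyond the spectral bounds. Part (b) covers arbitrary designs at typical forecast origins. Spectral densities are normalized so that standard white noise has density $I$.

\begin{proposition}\label{prop:scale}
(a) Let $(v_t)$ be a centered stationary Gaussian vector process whose spectral density has eigenvalues in $[1/\lambda,\lambda]$. Let $w_t$ consist of $k\le(1-1/\lambda)T$ fixed distinct coordinates of $(v_t,\dots,v_{t-q_2})$. Let the $e_t$ be independent $N(0,\sigma^2)$ and independent of $(v_t)$. Let $(y_t)$ be the stationary solution of \eqref{eq:model} with $\alpha\in\cS_\rho$ and $\|\beta\|\le\lambda\sigma$. Then, unconditionally,
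\[
\Pr(L_h>x\sigma)\le C/x+Ce^{-cT}\qquad\text{for all }h\ge1,\ x>0,
\]
with constants that also depend on $\lambda$ and $q_2$.

(b) Let $(w_t)$ be any sequence whose first $N$ terms span $\R^k$, and suppose $|\E y_t|\le B$ for all $t$. Write $b_{j,T}$ and $g_{j,T}$ for $b_j$ and $g_j$ at origin $T$. For $j\le N$,
\[
\frac1N\sum_{T=N+1}^{2N}\frac{\|\E g_{j,T}\|^2}{1+\|b_{j,T}\|^2}\le3jqB^2 .
\]
\end{proposition}

In setting (a), the remainder in \eqref{eq:main} is $O_p(\sigma/\sqrt T)$ for any sequence of horizons, and both intervals have asymptotically the length of $\PI(\alpha)$.

\section{Discussions}\label{sec:disc}

We have determined the best rate in the LLM-CPI forecast expansion for every number of regressors below the sample size. The guarantees are for the SCT forecast; Section \ref{sec:ls} shows that least squares cannot share them.

The results have limits. The regressors are strictly exogenous, the errors are conditionally homoskedastic, the target is stable, and the intervals use normality. The lower bounds are worst-case statements. A favorable design, a sparse or small $\beta$, or a correctly specified surrogate model may allow better forecasts. We have not tracked how the constants depend on $q$ and $\rho$, and we report no numerical study. Allowing the CPI to feed back into online text is a natural next step.

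\newpage
\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\begin{center}{\bf\Large Supplementary Material}\end{center}

\noindent For functions on the unit circle, $\|\cdot\|_\infty$ is the supremum norm and $\|\cdot\|_2$ is the norm of $L^2(d\omega/2\pi)$. Let $D$ be the $T\times T$ lag matrix, with ones at the positions $(t,t-1)$ and zeros elsewhere. If $\phi(z)=\sum_{j\ge0}\phi_jz^j$ has real coefficients and is analytic near the closed unit disc, then $\phi(D)$ is the lower triangular matrix with entries $\phi_{s-t}$, and $\|\phi(D)\|\le\|\phi\|_\infty$.

\section{Proofs of main results}

\subsection{Proof of Theorem \ref{thm:main}}

By rescaling we may take $\sigma=1$. Every $a\in\cS$ has $p_a(z)=\prod_{j=1}^q(1-\lambda_jz)$ with $|\lambda_j|<1$. Hence $\|a\|\le2^q$ and $1\le\|p_a\|_\infty\le2^q$. Also $|p_\alpha|\ge(1-\rho/\bar\rho)^q$ on the disc $|z|\le1/\bar\rho$. Put $\phi_a=p_a/p_\alpha$. By Cauchy's estimates, the $j$th Taylor coefficient of $\phi_a$ is at most $C\bar\rho^{\,j}$ in modulus, and
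\begin{equation}\label{eq:lip}
|\phi_a(z)-1|+|\phi_a'(z)|\le C\|a-\alpha\|\qquad(|z|\le1).
\end{equation}

Let $z_0=\int z\,d\nu$, which lies in $[-1,1]$ by symmetry. Let $v=\int|z-z_0|^2d\nu$ be the variance of $\nu$, so that $v\le\int|z-z'|^2d\nu$ for every complex $z'$. Both the noise and the signal in $\Lambda$ will be bounded in terms of $v$, and this is what gives the sharp exponent. The first lemma is a variant of the classical Remez and Cartan bounds that keeps track of $v$.

\begin{lemma}\label{lem:poly}
We have $v\ge\eta^2/8$. For every polynomial $g$ of degree at most $n$, where $n\ge1$,
\[
\int|g|^2d\nu\ge c_n\,\eta^{2n-2}\,v\,\|g\|_\infty^2,
\]
where $c_n>0$ depends only on $n$.
\end{lemma}

\begin{proof}
A disc of radius $r\le1/2$ meets the unit circle in an arc of normalized length at most $r$, so it has $\nu$-mass at most $r/\eta$. The disc of radius $\eta/2$ about $z_0$ gives the first claim.

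On the unit circle we can write $|g(z)|=\gamma\prod_{j=1}^n|z-z_j|$ with all $|z_j|\le1$, by reflecting the roots outside the disc and adding roots at zero. Then $\|g\|_\infty\le2^n\gamma$. Put
\[
r=\frac{\eta}{2n},\qquad G=\Big\{z:|z|=1,\ \min_j|z-z_j|\ge r\Big\},\qquad d(z)=\max_j|z-z_j|.
\]
Then $\nu(G)\ge1/2$, and $|g|\ge\gamma r^{n-1}d$ on $G$. If $z\notin G$, there is $i$ with $|z-z_i|<r$. So for every $z'\in G$ and every $j$,
\[
|z-z_j|\le r+|z_i-z'|+|z'-z_j|\le3d(z').
\]
As $\nu(G^c)\le\nu(G)$, this gives $\int_{G^c}d^2\,d\nu\le9\int_Gd^2\,d\nu$. Therefore
\[
v\le\int d^2\,d\nu\le10\int_Gd^2\,d\nu\le\frac{10}{\gamma^2r^{2n-2}}\int|g|^2d\nu.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:factor}
For all $a\in\cS$ and $s\in\R$, we have $\big\||\phi_a|^2-s\big\|_\infty\ge c\|a-\alpha\|$.
\end{lemma}

\begin{proof}
Call the left side $\varepsilon$. Since $\cS$ is bounded, we may assume $\varepsilon\le1/4$. The function $F=\log\phi_a$ is analytic near the closed disc and $F(0)=0$. So $\log|\phi_a|^2=2\Re F$ has mean zero on the circle, and $|\phi_a|^2$ takes the value one there. It follows that $\||\phi_a|^2-1\|_\infty\le2\varepsilon$ and $\|\Re F\|_\infty\le2\varepsilon$. Since $F(0)=0$, we have $\|F\|_2^2=2\|\Re F\|_2^2\le8\varepsilon^2$. Also $|\phi_a-1|\le|F|\max(1,|\phi_a|)\le2|F|$. Thus $\|a-\alpha\|=\|p_\alpha(\phi_a-1)\|_2\le C\varepsilon$.
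\end{proof}

\begin{lemma}\label{lem:est}
There are a constant $c_0>0$ and a random variable $\xi\ge1$ with $\E\xi^2\le C$ such that
\[
\|\hat\alpha-\alpha\|\le C\xi/\zeta\quad\text{always},\qquad
\Big|\frac{R(\hat\alpha)}{R(\alpha)}-1\Big|\le C\xi/\zeta\quad\text{on }\{\xi\le c_0\zeta\}.
\]
For Gaussian errors, $\Pr(\xi>x)\le Ce^{-cx}$ for all $x\ge0$.
\end{lemma}

\begin{proof}
\emph{Step 1: the variable $\xi$.} Let $G_0=I$ and $G_l=D^lp_\alpha(D)^{-1}$ for $1\le l\le q$. These matrices have norm at most $C$, and the $l$th column of $Z-\E Z$ is $G_le$. Let $\Pi$ be the orthogonal projection onto the column space of $M\,\E Z$. It has rank at most $q$, and $\Pi M=\Pi$. Let $\mathcal H$ be the span of the matrices $G_i^\top MG_j+G_j^\top MG_i$ for $0\le i,j\le q$. It contains $M$, and it has a Frobenius-orthonormal basis $H_1,\dots,H_n$ with $n\le(q+1)^2$. Define
\[
\xi=1+\sum_{i=1}^n|e^\top H_ie-\tr H_i|+\sum_{l=0}^q\|\Pi G_le\|.
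\]
Then
\begin{equation}\label{eq:quad}
|e^\top He-\tr H|\le\xi\|H\|_F\qquad\text{for all }H\in\mathcal H.
\end{equation}
For symmetric $H$,
\[
e^\top He-\tr H=\sum_tH_{tt}(e_t^2-1)+2\sum_te_t\sum_{s<t}H_{ts}e_s .
\]
By Condition \ref{con:2}, both terms are sums of martingale differences, with second moments at most $\kappa\|H\|_F^2$ and $2\|H\|_F^2$. Also $\E\|\Pi G_le\|^2=\|\Pi G_l\|_F^2\le C$. Hence $\E\xi^2\le C$. For Gaussian errors, diagonalizing $H_i$ gives $\E\exp\{\pm(e^\top H_ie-\tr H_i)/4\}\le C$, and $\Pi G_le$ is a Gaussian vector of bounded rank and covariance. The tail bound follows.

We now work on the event $\{\xi\le c_0\zeta\}$, where $c_0\le1/2$ will be chosen small. The constants in Steps 2 and 3 do not depend on $c_0$. Since $\zeta\le\sqrt m$, \eqref{eq:quad} gives $R(\alpha)=e^\top Me\ge m/2$. Fix $a\in\cS$ and write
\[
\Delta=\|a-\alpha\|,\qquad f=|\phi_a|^2,\qquad \bar f=\int f\,d\nu=J(a,\alpha),\qquad \Phi=\phi_a(D).
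\]

\emph{Step 2: a one-sided bound on $R(a)$.} We have $\Phi=G_0+\sum_{l=1}^q(\alpha_l-a_l)G_l$, and so
\[
M(y-Za)=M\Phi e+M(\E Z)(\alpha-a).
\]
The projection $I-\Pi$ removes the last term, which is the only one that involves $\beta$. Therefore
\begin{equation}\label{eq:oneside}
R(a)\ge\|M\Phi e\|^2-\|\Pi\Phi e\|^2\ge\bar fR(\alpha)+e^\top He-C\xi^2,
\end{equation}
where $H=\Phi^\top M\Phi-\bar fM\in\mathcal H$.

To bound $\tr H$ and $\|H\|_F$, consider any $\phi=\sum_j\phi_jz^j$ as at the start of this supplement. Let $\Gamma$ have entries $\Gamma_{st}=\sum_{r\in\mathbb Z}\phi_{s-r}\phi_{t-r}$, with $\phi_j=0$ for $j<0$. By the definition of $\nu$, $\tr(M\Gamma)=m\int|\phi|^2d\nu$. The matrix $\Gamma-\phi(D)\phi(D)^\top$ collects the terms $r\le0$, so it is positive semidefinite with trace at most $\sum_jj\phi_j^2$. Thus
\begin{equation}\label{eq:toep}
0\le m\int|\phi|^2d\nu-\|M\phi(D)\|_F^2\le\sum_jj\phi_j^2 .
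\end{equation}
Taking $\phi=\phi_a$ gives $\tr H\ge-C$. Next let $\omega_0=\phi_a(z_0)$, a real number, and $N=\Phi-\omega_0I$. By \eqref{eq:lip}, $|\phi_a(z)-\omega_0|\le C\Delta|z-z_0|$. Hence $|\bar f-\omega_0^2|\le C\Delta\sqrt v$, and \eqref{eq:toep} applied to $\phi_a-\omega_0$ gives $\|MN\|_F\le C\Delta\sqrt{mv}$. Since $|\omega_0|+\|N\|\le C$ and
\[
H=\omega_0(MN+N^\top M)+N^\top MN+(\omega_0^2-\bar f)M,
\]
we get $\|H\|_F\le C\Delta\sqrt{mv}$. Now \eqref{eq:quad} and \eqref{eq:oneside} yield
\begin{equation}\label{eq:err}
\frac{R(a)}{R(\alpha)}\ge\bar f-\err,\qquad \err=C\Big(\xi\Delta\sqrt{\frac vm}+\frac{\xi^2}m\Big).
\end{equation}

\emph{Step 3: the gap in the Cauchy--Schwarz inequality.} On the circle, $z^q|p_\alpha|^2(f-\bar f)$ is a polynomial of degree at most $2q$, and $c\le|p_\alpha|\le C$. Lemmas \ref{lem:poly} and \ref{lem:factor} give $\int(f-\bar f)^2d\nu\ge c\,\eta^{4q-2}v\Delta^2$. As $f\le C$,
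\begin{equation}\label{eq:gap}
\bar f\,J(\alpha,a)=1+\int\frac{(f-\bar f)^2}{\bar f f}\,d\nu\ge1+\frac{\gap}{\bar f},\qquad \gap=c\,\eta^{4q-2}v\Delta^2 .
\end{equation}
Lemma \ref{lem:poly} applied to $p_a$ gives $\bar f\ge c\,\eta^{2q-2}v$. So, after decreasing the constant in $\gap$, we may assume $\gap\le\bar f$. We have $\sqrt{1+x}\ge1+x/3$ on $[0,1]$ and $R(a)\ge0$. Hence \eqref{eq:err} and \eqref{eq:gap} imply
\[
\Lambda(a,\alpha)=\frac{R(a)}{\bar fR(\alpha)}\{\bar fJ(\alpha,a)\}^{1/2}
\ge\Big(1-\frac{\err}{\bar f}\Big)\Big(1+\frac{\gap}{3\bar f}\Big)\ge1+\frac{\gap-4\,\err}{3\bar f}.
\]
By the arithmetic--geometric mean inequality, $4\,\err\le\gap/2+C\delta$, where
\[
\delta=\frac{\xi^2}{m\eta^{4q-2}}=\frac{\eta^{4q}\xi^2}{\zeta^2}\in[1/T,\,c_0^2].
\]
Using $v\ge\eta^2/8$, we obtain constants $c_1,C_1$ such that, simultaneously for all $a\in\cS$,
\begin{equation}\label{eq:key}
\Lambda(a,\alpha)\ge1+\frac{c_1\eta^{4q}\|a-\alpha\|^2-C_1\delta}{J(a,\alpha)} .
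\end{equation}

\emph{Step 4: the tournament.} The numerator in \eqref{eq:key} is negative only if $\|a-\alpha\|\le C\xi/\zeta\le Cc_0$. For small $c_0$, \eqref{eq:lip} then gives $J(a,\alpha)\ge1/2$. So $\Lambda(a,\alpha)\ge1-2C_1\delta\ge1/2$ for all $a\in\cS$. In particular $R$ has no zero in $\cS$, and $\sup_a\Lambda(\alpha,a)\le1+4C_1\delta$. By \eqref{eq:sct},
\[
\Lambda(\hat\alpha,\alpha)\le(1+1/T)(1+4C_1\delta)\le1+C\delta .
\]
Comparing with \eqref{eq:key} and using $J(\hat\alpha,\alpha)\le C$ gives $\eta^{4q}\|\hat\alpha-\alpha\|^2\le C\delta$, that is, $\|\hat\alpha-\alpha\|\le C\xi/\zeta$. This constant does not depend on $c_0$.

For small $c_0$, it follows from \eqref{eq:lip} that $J(\hat\alpha,\alpha)$ and $J(\alpha,\hat\alpha)$ are within $C\xi/\zeta$ of one. So is $\Lambda(\hat\alpha,\alpha)$, and this proves the bound on $R(\hat\alpha)/R(\alpha)$. Finally, on $\{\xi>c_0\zeta\}$ we have $\|\hat\alpha-\alpha\|\le2^{q+1}\le C\xi/\zeta$.
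\end{proof}

Part (a) of Theorem \ref{thm:main} follows from Lemma \ref{lem:est} and the boundedness of $\cS$. The next lemma transfers the bound to forecasts.

\begin{lemma}\label{lem:pert}
For every $a\in\R^q$,
\begin{equation}\label{eq:exact}
y_{T+h}-\hat y_{T+h}(a)=\sum_{j=1}^h\psi_{h-j}(a)\big\{e_{T+j}-b_j^\top e+(\alpha-a)^\top g_j\big\}.
\end{equation}
There are a constant $c_2>0$ and a random variable $U$ with $\E U^2\le CL_h^2$ such that, whenever $\|a-\alpha\|\le c_2$,
\[
|\hat y_{T+h}(a)-\hat y_{T+h}(\alpha)|+\hat\sigma(\alpha)|s_h(a)-s_h|\le C\|a-\alpha\|U,\qquad \hat\sigma(\alpha)s_h(a)\le CU.
\]
For Gaussian errors, $\Pr(U>xL_h)\le Ce^{-cx}$ for all $x\ge0$.
\end{lemma}

\begin{proof}
Let $\varepsilon_j=y_{T+j}-\hat y_{T+j}(a)$, which is zero for $j\le0$. We have $b_j^\top(y-Za)=w_{T+j}^\top\beta+b_j^\top e+b_j^\top Z(\alpha-a)$. Subtracting \eqref{eq:forecast} from \eqref{eq:model} gives
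\[
\varepsilon_j=\sum_{l=1}^qa_l\varepsilon_{j-l}+e_{T+j}-b_j^\top e+(\alpha-a)^\top g_j ,
\]
and solving this recursion gives \eqref{eq:exact}.

If $\|a-\alpha\|\le c_2$ with $c_2$ small, then $|p_a|\ge c$ on $|z|\le1/\bar\rho$. Cauchy's estimates give $|\psi_r(a)|\le C\bar\rho^{\,r}$ and $|\psi_r(a)-\psi_r|\le C\bar\rho^{\,r}\|a-\alpha\|$. The two stated inequalities now follow from \eqref{eq:exact} and the triangle inequality, with
\[
U=\sum_{j=1}^h\bar\rho^{\,h-j}\big\{|e_{T+j}-b_j^\top e|+\|g_j\|+\hat\sigma(\alpha)(1+\|b_j\|)\big\}.
\]
The variable $e_{T+j}-b_j^\top e$ and the entries of $g_j-\E g_j$ are linear forms in the errors, with coefficient vectors of norm at most $C(1+\|b_j\|)$. Also $\E\hat\sigma(\alpha)^2=1$. Minkowski's inequality gives $\E U^2\le CL_h^2$. For Gaussian errors, each of the three terms in braces is the norm of a Gaussian vector. Hence $(\E U^n)^{1/n}\le C\sqrt n\,L_h$ for all $n\ge2$, which implies the tail bound.
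\end{proof}

By \eqref{eq:exact} at $a=\alpha$, we have $\Rem_h=\hat y_{T+h}(\alpha)-\hat y_{T+h}(\hat\alpha)$. For small $c$, Lemmas \ref{lem:est} and \ref{lem:pert} give $|\Rem_h|\le C\xi U/\zeta$ on $\{\xi\le c\zeta\}$. The complement of this event has probability at most $C/\zeta^2$, and $\E(\xi U)\le CL_h$. Markov's inequality proves part (b). \qed

\subsection{Proof of Theorem \ref{thm:lower}}

\emph{Part (a).} When $\alpha$ is known, the data are equivalent to $y-Z\alpha=W\beta+e$. Up to a known function of the data, $y_{T+h}$ equals $\bar w^\top\beta+\sum_{r<h}\psi_re_{T+h-r}$, where $\bar w=\sum_{r<h}\psi_rw_{T+h-r}$. Under the prior $\beta\sim N(0,n\sigma^2I)$, the law of $y_{T+h}$ given the data is normal with variance
\[
\sigma^2\Big\{\sum_{r<h}\psi_r^2+\bar w^\top(W^\top W+I/n)^{-1}\bar w\Big\}\longrightarrow\sigma^2s_h^2\qquad(n\to\infty).
\]
Among intervals of a given length, the centered one has the largest normal probability. Bounding the supremum over $\beta$ below by the prior average and letting $n\to\infty$ proves (a).

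\medskip
\noindent\emph{Part (b).} Let $\Delta=c_3\min(1,\zeta^{-1})$, where $c_3$ is a small constant. We use Le Cam's method with two Gaussian mixtures. We shall choose a real polynomial $\chi(z)=\sum_{j=0}^q\chi_jz^j$ whose coefficients are within $C\Delta$ of those of the constant $1$. Put $A=\chi(D)$ and consider
\[
\text{hypothesis 0: }\ \alpha=0,\ \sigma=1;\qquad
\text{hypothesis 1: }\ \alpha=\alpha^{(1)},\ \sigma=1/\chi_0,
\]
where $p_{\alpha^{(1)}}=\chi/\chi_0$. For small $c_3$ we have $\|\chi-1\|_\infty\le1/4$ and $\alpha^{(1)}\in\cS_\rho$. In particular $\|A\|$ and $\|A^{-1}\|$ are at most $2$.

Let $V$ be a $T\times m$ matrix of rank $m$, let the columns of $W$ be a basis of $\ker V^\top$, and put $V'=A^\top V$. Recall that $Y_0=0$. Under hypothesis 0, $y$ has covariance $I$, and its mean $\mu=W\beta$ ranges over $\ker V^\top$. Under hypothesis 1, $y$ has covariance $A^{-1}A^{-\top}$, and its mean $\mu=\chi_0A^{-1}W\beta$ ranges over $\ker V'^\top$. Set $E=I-A^{-1}A^{-\top}$. We shall find $\chi$, $V$ and positive semidefinite matrices $\Omega_0,\Omega_1$ such that
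\begin{equation}\label{eq:goal}
\Omega_0V=0,\quad\Omega_1V'=0,\quad\|\Omega_0\|+\|\Omega_1\|\le C,\quad\|E+\Omega_0-\Omega_1\|_F\le C\Delta\zeta ,
\end{equation}
with $C$ independent of $c_3$.

Let $\ell=\lfloor T/m\rfloor$, and let $\ell_0\ge8q$ be a large constant. If $\ell<\ell_0$, then $\zeta\ge c\sqrt T$. In this case \eqref{eq:goal} holds with $\chi(z)=1-\Delta z$, any $V$, and $\Omega_0=\Omega_1=0$. Steps 1--4 treat $\ell\ge\ell_0$.

\emph{Step 1: the alternative.} Fix a nonzero smooth real function $\varphi$ with compact support in $(1/4,3/4)$. Let $u$ be the sequence of unit norm proportional to $(\varphi(t/\ell))_{t\in\mathbb Z}$. Define
\[
\nu_0(d\omega)=\Big|\sum_tu_te^{it\omega}\Big|^2\frac{d\omega}{2\pi},\qquad x=x(\omega)=|1-e^{i\omega}|^2 .
\]
By Parseval's identity, $\int x^jd\nu_0$ is the squared norm of the $j$th difference of $u$. Hence
\begin{equation}\label{eq:mom}
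\int(\ell^2x)^j\,d\nu_0\longrightarrow\int(\varphi^{(j)})^2\Big/\int\varphi^2\qquad(\ell\to\infty).
\end{equation}
The limits are the moments of $s^2$ when $s$ has density proportional to the squared modulus of the Fourier transform of $\varphi$. This law has infinite support, so its Hankel moment matrices are positive definite.

Let $P$ be the monic polynomial of degree $q$ with $\int P(x)x^jd\nu_0=0$ for $0\le j<q$. The coefficients and the norm of a monic orthogonal polynomial are continuous functions of the moments where the Hankel matrices are positive definite. Applying this to the variable $\ell^2x$ gives, for $\ell\ge\ell_0$,
\begin{equation}\label{eq:P}
P(x)=x^q+\sum_{j<q}O(\ell^{2j-2q})\,x^j,\qquad c\,\ell^{-4q}\le\int P(x)^2d\nu_0\le C\ell^{-4q}.
\end{equation}
Write $P(x(\omega))=\sum_{|j|\le q}P_je^{ij\omega}$, and put
\[
g=\Delta P(x),\qquad \varepsilon^2=\int g^2d\nu_0\asymp\Delta^2\ell^{-4q}.
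\]
The map from $(\chi_0,\dots,\chi_q)$ to the Fourier coefficients of $|\chi|^2$ of orders $0,\dots,q$ has derivative $\operatorname{diag}(2,1,\dots,1)$ at $\chi=1$. By the inverse function theorem, for small $\Delta$ there is $\chi$ with
\[
|\chi|^2=1+g,\qquad \chi_0=1+O(\Delta),\qquad \chi_j=\Delta P_j+O(\Delta^2)\quad(1\le j\le q).
\]

We need three facts about $\chi$. First, comparing the coefficients of $e^{iq\omega}$ gives $\chi_0\chi_q=(-1)^q\Delta$, so $\|\alpha^{(1)}\|\ge\Delta/2$.

Second, let $\theta=1/(2\chi_0)\in[2/5,2/3]$. The coefficient of $\cos q\omega$ in $\Re\chi-\theta g$ is $\chi_q-2\theta\chi_0\chi_q=0$. So $\Re\chi-\theta g$ is a polynomial in $x$ of degree below $q$, and orthogonality gives
\begin{equation}\label{eq:three}
\int g\,d\nu_0=0,\qquad \int g\,\Re\chi\,d\nu_0=\theta\varepsilon^2,\qquad \int g|\chi|^2d\nu_0=\varepsilon^2 .
\end{equation}

Third, for $j\ge1$ we have $(2\pi)^{-1}\int_{-\pi}^{\pi}2(1-\cos j\omega)/x\,d\omega=j$. Together with \eqref{eq:P}, this gives
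\[
\sum_{j=1}^qjP_j=-\frac1{2\pi}\int_{-\pi}^\pi\frac{P(x)-P(0)}{x}\,d\omega=-\binom{2q-2}{q-1}+O(\ell^{-2}).
\]
Hence $|\chi'(1)|\ge\Delta/2$ when $\ell_0$ is large and $c_3$ is small.

\emph{Step 2: the design.} For $1\le i\le m$, let $u^{(i)}\in\R^T$ be the translate of $u$ by $(i-1)\ell$. Put
\[
v_i=A^\top u^{(i)},\qquad v_i'=A^\top v_i,\qquad V=(v_1,\dots,v_m).
\]
Since $\ell\ge8q$, the vectors $u^{(i)},v_i,v_i',Av_i,Av_i'$ are supported in the block $\{(i-1)\ell+1,\dots,i\ell\}$, and none is truncated at the ends of the sample. So vectors from different blocks are orthogonal. Within a block, $A$ and $A^\top$ multiply Fourier transforms by $\chi$ and $\bar\chi$.

We have $A^{-\top}v_i=u^{(i)}$ and $A^{-\top}v_i'=v_i$. By Parseval's identity, the numbers $v_i^\top Ev_i$, $v_i^\top Ev_i'$ and $v_i'^\top Ev_i'$ are the three integrals in \eqref{eq:three}, and the terms between different blocks vanish. Thus
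\begin{equation}\label{eq:E}
V^\top EV=0,\qquad V^\top EV'=\theta\varepsilon^2I,\qquad V'^\top EV'=\varepsilon^2I .
\end{equation}
Moreover, $AEv_i=(AA^\top-I)u^{(i)}$ and $AEv_i'=(AA^\top-I)v_i$ are supported in block $i$ and have norms at most $2\varepsilon$. Therefore
\begin{equation}\label{eq:EV}
\|EV\|+\|EV'\|\le C\varepsilon .
\end{equation}

\emph{Step 3: a small correction of $E$.} Let $d_i=v_i'-v_i$. We have $|\chi(1)-1|\le|\chi(1)^2-1|=\Delta|P(0)|\le C\Delta\ell^{-2}$, and $|\chi-\chi(1)|^2\le C\Delta^2x$ on the circle. So \eqref{eq:mom} gives
\[
\|d_i\|^2=\int|\chi-1|^2|\chi|^2d\nu_0\le C\Delta^2\ell^{-2}.
\]
The function $(\Im\chi)^2$ is a polynomial in $x\in[0,4]$ with coefficients $O(\Delta^2)$. It has no constant term, and its linear coefficient is $\chi'(1)^2$. Hence, for every real $s$ and for $\ell_0$ large,
\[
\|d_i-sv_i\|^2\ge\frac12\int(\Im\chi)^2d\nu_0\ge\frac12\int\Big(\frac{\Delta^2}{4}x-C\Delta^2x^2\Big)d\nu_0\ge c\Delta^2\ell^{-2}.
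\]
Let $(v_i^*,d_i^*)$ be the basis dual to $(v_i,d_i)$ in the plane that they span. The last two displays give
\[
\|d_i^*\|=\frac1{\operatorname{dist}(d_i,\R v_i)}\le\frac{C\ell}\Delta,\qquad
\|v_i^*\|=\frac{\|d_i\|\,\|d_i^*\|}{\|v_i\|}\le C .
\]
Define the block diagonal matrix
\[
N=\varepsilon^2\sum_{i=1}^m\Big\{-v_i^*v_i^{*\top}+(1+\theta)\big(v_i^*d_i^{*\top}+d_i^*v_i^{*\top}\big)\Big\}.
\]
Each block has Frobenius norm at most $C\varepsilon^2\ell/\Delta\le C\Delta\ell^{1-4q}$. Since $4q-1\ge2q$ and $1/\ell\le2\eta$,
\begin{equation}\label{eq:N}
\|N\|\le C\varepsilon,\qquad \|N\|_F\le C\Delta\sqrt m\,\ell^{1-4q}\le C\Delta\zeta .
\end{equation}
By duality and $v_i'=v_i+d_i$, we have $V^\top NV=-\varepsilon^2I$, $V^\top NV'=\theta\varepsilon^2I$ and $V'^\top NV'=(1+2\theta)\varepsilon^2I$. So by \eqref{eq:E}, the matrix $X=E-N$ satisfies
\begin{equation}\label{eq:X}
V^\top XV=\varepsilon^2I,\qquad V^\top XV'=0,\qquad V'^\top XV'=-2\theta\varepsilon^2I .
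\end{equation}

\emph{Step 4: the priors.} Put
\[
B_1=\frac{XVV^\top X}{\varepsilon^2},\qquad B_0=\frac{XV'V'^\top X}{2\theta\varepsilon^2},\qquad X^\circ=X-B_1+B_0 .
\]
By \eqref{eq:X}, we have $B_1V=XV$, $B_1V'=0$, $B_0V=0$ and $B_0V'=-XV'$. So $X^\circ$ annihilates both $V$ and $V'$. The same is then true of its positive and negative parts $X^\circ_+$ and $X^\circ_-$. Define
\[
\Omega_1=B_1+X_+^\circ,\qquad \Omega_0=B_0+X_-^\circ .
\]
These matrices are positive semidefinite, $\Omega_0V=\Omega_1V'=0$, and $E+\Omega_0-\Omega_1=N$. By \eqref{eq:EV} and \eqref{eq:N}, $\|XV\|+\|XV'\|\le C\varepsilon$ and $\|X\|\le C$, so their norms are bounded. This proves \eqref{eq:goal}.

\emph{Step 5: testing.} We return to general $\ell$. Under hypothesis $j$, give $\beta$ the prior for which $\mu\sim N(0,\Omega_j)$. This is possible by the first two relations in \eqref{eq:goal}. The marginal law of $y$ is $Q_j=N(0,S_j)$, where $S_0=I+\Omega_0$ and $S_1=A^{-1}A^{-\top}+\Omega_1$.

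For small $c_3$, \eqref{eq:goal} gives $\|S_1-S_0\|_F\le1/5$. Since $S_0\succeq I$, the eigenvalues $\lambda_i$ of $S_0^{-1/2}(S_1-S_0)S_0^{-1/2}$ satisfy $\sum_i\lambda_i^2\le1/25$. The Kullback--Leibler divergence of $Q_1$ from $Q_0$ is
\[
\frac12\sum_i\{\lambda_i-\log(1+\lambda_i)\}\le\frac12\sum_i\lambda_i^2\le\frac1{50}.
\]
By Pinsker's inequality, the total variation distance is at most $0.1$.

Since $w_{T+1}=0$, the quantity $y_{T+1}-e_{T+1}$ equals $0$ under hypothesis 0 and $\alpha^{(1)\top}Y_T$ under hypothesis 1. Under $Q_0$, the variable $\alpha^{(1)\top}Y_T$ is centered normal with variance at least $\Delta^2/4$. Indeed, it equals $\Delta y_T$ if $\ell<\ell_0$; otherwise $T\ge q$, $S_0\succeq I$ and $\|\alpha^{(1)}\|\ge\Delta/2$. So $Q_0(|\alpha^{(1)\top}Y_T|\ge2c\Delta)\ge0.9$ for small $c$. For any forecast $\tilde y$, the triangle inequality then gives
\[
Q_0(|\tilde y|\ge c\Delta)+Q_1\big(|\tilde y-\alpha^{(1)\top}Y_T|\ge c\Delta\big)\ge0.9-0.1 .
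\]
One of these probabilities is at least $0.4$.

Finally, $b_1=0$ gives $L_1=\sigma+\|\E Y_T\|$, and $\E Y_T$ consists of at most $q$ coordinates of $\mu$ and zeros. As $\|\Omega_j\|\le C$, Markov's inequality shows that each prior puts mass at least $0.9$ on $\Theta$ when the constant in $\Theta$ is large. The supremum over $\Theta$ is therefore at least $0.3$. The bound for $\tilde\alpha$ follows in the same way from $\|\alpha^{(1)}\|\ge\Delta/2$. \qed

\subsection{Proof of Theorem \ref{thm:bj}}

Take $\sigma=1$. By \eqref{eq:exact}, $y_{T+h}-\hat y_{T+h}(\alpha)$ is $N(0,s_h^2)$. It is independent of $R(\alpha)=e^\top Me\sim\chi^2_m$, because $Mb_j=0$. So $\PI(\alpha)$ has coverage exactly $1-\tau$.

We may assume $u\le1$. Let $x\ge1$. By Lemmas \ref{lem:est} and \ref{lem:pert}, the event
\[
\{\xi\le\min(x,c\zeta),\ U\le xL_h\}
\]
fails with probability at most $Ce^{-cx}+Ce^{-c\zeta}$. On this event, each endpoint of $\PI(\hat\alpha)$ is within $C\xi U/\zeta\le Cx^2u$ of the corresponding endpoint of $\PI(\alpha)$.

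Given $e_1,\dots,e_T$, the endpoints of $\PI(\alpha)$ are fixed and $y_{T+h}$ is normal with variance at least one. So $y_{T+h}$ falls within $Cx^2u$ of one of them with probability at most $Cx^2u$. The two coverage probabilities thus differ by at most $C(x^2u+e^{-cx}+e^{-c\zeta})$. Since $L_h\ge1$, we have $e^{-c\zeta}\le C/\zeta\le Cu$. Taking $x=C\log(3+1/u)$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:union}}

Note that $0\le\varrho<1$. For small $c$, consider the event $\{\xi\le c\varrho\zeta\}$. By Lemma \ref{lem:est}, it fails with probability at most $C\exp(-c\log^2\zeta)$. On it, $\|\hat\alpha-\alpha\|\le\varrho$ and
\[
(1+\varrho)^{-1}\le\hat\sigma(\hat\alpha)/\hat\sigma(\alpha)\le1+\varrho .
\]
Hence $\PI^U\supseteq\PI(\alpha)$ on this event, which proves the coverage bound.

If $2\varrho>c_2$, then $\zeta$ is bounded and the length bound is trivial. Otherwise, on the same event, every $a$ in the definition of $\PI^U$ has $\|a-\alpha\|\le2\varrho\le c_2$. Lemma \ref{lem:pert} then gives $|\PI^U|\le|\PI(\alpha)|+C\varrho U$. The claim follows from Markov's inequality and $\exp(-c\log^2\zeta)\le C/\zeta^2$. \qed

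\subsection{Proof of Proposition \ref{prop:scale}}

\emph{Part (a).} Here $\Pr$ and $\E$ are unconditional, and $\sigma=1$. Put $\mu_t=\E(y_t\mid\cF_0)$ and $\bar Z=\E(Z\mid\cF_0)$. The spectral density of $(y_t)$ is bounded, and conditional expectation decreases covariance matrices. Each coordinate of $(v_t)$ or $(\mu_t)$ appears a bounded number of times in $(W,\bar Z,w_{T+j})$. So the entries of this triple form a centered Gaussian vector with covariance at most $CI$. By Gaussian tail bounds and the usual net argument, each of $\|W\|$, $\|\bar Z\|_F$ and $\|w_{T+j}\|$ is at most $C_2\sqrt T$ outside an event of probability $Ce^{-cT}$.

Next we bound the smallest singular value of $W$. For a unit vector $x\in\R^k$, the spectral density of $x^\top w_t$ is at least $\lambda^{-1}$ times a nonnegative trigonometric polynomial of degree at most $q_2$ and mean one. By the Fej\'er--Riesz theorem, the latter is $|g|^2$ for a polynomial $g$ of degree at most $q_2$ with $\|g\|_\infty\ge1$. In the factorization used in Lemma \ref{lem:poly}, the geometric mean of $|g|$ is $\gamma\ge2^{-q_2}$. The Kolmogorov--Szeg\H o formula says that the innovation variance is the geometric mean of the spectral density. So $x^\top w_t$ has variance at least $\lambda^{-1}4^{-q_2}$ given its past.

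It follows that $Wx$ has density at most $C^T$, and $\Pr(\|Wx\|\le2\varepsilon\sqrt T)\le(C\varepsilon)^T$. Take a union bound over an $(\varepsilon/C_2)$-net of the unit sphere with at most $(C/\varepsilon)^k$ points. Since $T-k\ge T/\lambda$, a small constant $\varepsilon$ makes the total at most $e^{-T}$. Hence the event
\[
\mathcal G=\big\{\|Wx\|\ge\varepsilon\sqrt T\|x\|\text{ for all }x,\quad \|\bar Z\|_F\le C_2\sqrt T\big\}
\]
has probability at least $1-Ce^{-cT}$. On $\mathcal G$ we have $\|b_j\|\le C\|w_{T+j}\|/\sqrt T$, so $\E(\|b_j\|1_{\mathcal G})\le C$.

Let $W^+=(W^\top W)^{-1}W^\top$. A coordinate of $\bar Z^\top b_j$ has the form $F=w_{T+j}^\top W^+\bar z$, where $\bar z$ is a column of $\bar Z$. For matrices of full column rank,
\[
W_1^+-W_2^+=W_1^+(W_2-W_1)W_2^++(W_1^\top W_1)^{-1}(W_1-W_2)^\top(I-W_2W_2^+).
\]
So $F$ is a $C$-Lipschitz function of $(W,\bar Z,w_{T+j})$ on the set $\mathcal G_j=\mathcal G\cap\{\|w_{T+j}\|\le C_2\sqrt T\}$. This set is symmetric about the origin, and $F$ is odd. Extend $F$ from $\mathcal G_j$ to a Lipschitz function on the whole space, and take the odd part of the extension. The result agrees with $F$ on $\mathcal G_j$ and has mean zero. The Gaussian Poincar\'e inequality gives $\E(F^21_{\mathcal G_j})\le C$.

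On $\mathcal G\setminus\mathcal G_j$ we have $|F|\le C\|w_{T+j}\|$, which contributes at most $C\sqrt Te^{-cT}$ to $\E(|F|1_{\mathcal G})$. Also $\E|\mu_t|\le C$. Summing over $j$ with the weights $\bar\rho^{\,h-j}$ gives $\E(L_h1_{\mathcal G})\le C$, and Markov's inequality proves (a).

\medskip
\noindent\emph{Part (b).} Let $S_n$ be the residual sum of squares from regressing $\E Y_{t-1}$ on $w_t$ over $1\le t\le n$. By the recursive residual identity (Brown et al., 1975), adding the single observation $T+j$ to the first $T$ increases this sum by $\|\E g_{j,T}\|^2/(1+\|b_{j,T}\|^2)$. Adding further observations cannot decrease it, so this ratio is at most $S_{T+j}-S_T$. Summing over $N<T\le2N$ gives at most $jS_{2N+j}\le3jNqB^2$. \qed

\end{document}
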